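# Taylor's Law for the Degrees of Heavy-Tailed Networks: Exact Ranges and a Threshold at Tail Index One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data with a regularly varying tail of index $\alpha\in(0,1)$, Taylor's law says that the ratio of the log sample variance to the log sample mean tends to $(2-\alpha)/(1-\alpha)$. Cheng, Cohen, Ling and Yam proved this for locally dependent variables on a graph of bounded degree, and illustrated it with the degrees of real networks. We determine how far the law extends to degrees. We first find, with the sharp constant, the smallest Kolmogorov distance between such a distribution and the degree distribution of a simple graph on $n$ vertices. For graphs within a constant factor of this distance, Taylor's law always holds if $\alpha\le1/2$. If $\alpha>1/2$, the possible exponents fill the interval from $(2-\alpha)/(1-\alpha)$ to $(1+\alpha)/(1-\alpha)$. We also obtain the exact ranges for higher moments, for looser polynomial fits, and for closely fitting bipartite and directed networks with comparable sides and two tail indices below one. The upper endpoint is attained by matching i.i.d. numbers of stubs at random while refusing loops and repeated edges. In that model the largest degrees follow a second power law, with the reciprocal index $1/\alpha$.

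## 1 Introduction

Heavy-tailed counts are common in network data, and the fitted tail index is sometimes below one, so that the fitted distribution has no mean. Taylor's law (Taylor, 1961), a power relationship between variance and mean, still makes sense for the sample moments of such data. Let $M_{n,p}$ be the $p$th sample moment and $V_n$ the sample variance of observations with survival function $\overline F(t)=t^{-\alpha}l(t)$, where $0<\alpha<1$ and $l$ is slowly varying. The law then takes the form

$$
\frac{\log V_n}{\log M_{n,1}}\to\frac{2-\alpha}{1-\alpha},\qquad 
\frac{\log M_{n,p}}{\log M_{n,q}}\to\imath(p,q):=\frac{p-\alpha}{q-\alpha}\quad(p,q>\alpha).\tag{1}
$$

Brown et al. (2017) established the first limit for independent stable variables. Cohen et al. (2020) and Brown et al. (2021) treated more general tails and other moments. Cheng et al. (2025) derived (1) in probability from a covariance condition, which they verified for locally dependent variables on a graph of bounded degree.

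The empirical examples of Cheng et al. (2025) are of a different kind. In two of them the variable is the degree itself, and in the third it counts outgoing interactions. Degrees in a simple graph are bounded by the number of vertices, so they cannot have the distribution $F$ exactly, and the existing theorems do not apply. For two of the data sets, those authors also estimate an index below one in the body of the distribution and above two in the far tail. They leave the cause of this change open.

The obstruction to infinite-mean degrees is known. Arratia and Liggett (2005) showed that an i.i.d. sample with such a tail is unlikely to be the degree sequence of any simple graph; see also Del Genio et al. (2011). Seyed-allaei et al. (2006) and Baek et al. (2012) identified a cutoff of order $n^{1/(1+\alpha)}$ for truncated power laws. The preprint arXiv:2512.24976 studies which double power laws are graphical. Bhamidi et al. (2010) considered the infinite-mean configuration model with loops and repeated edges erased, an operation that changes the limiting degree distribution.

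For a truncated power law, (1) follows by direct computation. In this article we assume no truncation and no shape for the far tail. We require only that the degree distribution be close to $F$ in Kolmogorov distance. For ordinary data this would put no upper bound on any moment. We show that for the best-fitting graphs it forces (1) up to the order $1/\alpha$, and at no higher order.

Section 2 gives the lower bound on the fit and the exact ranges of Taylor exponents. Section 3 treats bipartite and directed networks. Section 4 analyzes a random network that violates (1) whenever $\alpha>1/2$. Section 5 discusses the results, and the appendices contain the proofs.

## 2 Main Results: Taylor's Law for the Degrees of a Simple Graph

Throughout, $F$ is a fixed distribution on the positive integers with $\overline F(t)=t^{-\alpha}l(t)$, where $0<\alpha<1$ and $l$ is slowly varying. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$, and $a_+:=\max\{a,0\}$.

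Let $G_n$ be a simple graph on $n$ vertices with degrees $d_1,\dots,d_n$, ordered as $d_{(1)}\ge\dots\ge d_{(n)}$. Define

$$
M_{n,p}:=\frac1n\sum_{i=1}^nd_i^p,\qquad V_n:=M_{n,2}-M_{n,1}^2,\qquad N(t):=\#\{i:d_i>t\},
$$

$$
D(G_n):=\sup_{t\ge0}|N(t)-n\overline F(t)|.
$$

Thus $D(G_n)/n$ is the Kolmogorov distance between the degree distribution and $F$. Let $h_n$ be the least positive integer $h$ with $n\overline F(h)\le h$. Then

$$
n\overline F(h_n)\sim h_n,\qquad h_n=n^{1/(1+\alpha)+o(1)}.
$$

We say that a statistic has *exact range* $I$ over a class of graph sequences if all its limit points lie in $I$ for every sequence in the class, and every point of $I$ is its limit for some sequence in the class.

### 2.1 Auxiliary Results

The first lemma combines the classical counting inequality of Gale (1957) and Ryser (1957) with Karamata's theorem. It bounds the large degrees in terms of the distribution of the small ones.

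**Lemma 2.1.** *There is a constant $C_0$, depending only on $F$, such that for every simple graph $G_n$ and $1\le k\le n$,*

$$
d_{(k)}\le\frac1k\sum_{i\le k}d_{(i)}\le\frac1k\int_0^kN(t)\,dt\le C_0\,n\overline F(k)+D(G_n).
$$

The second lemma supplies graphs with one hub of prescribed degree.

**Lemma 2.2.** *Let $u_n\to\infty$ and $L_n$ be integers with $u_n\le h_n$ and $0\le L_n\le n-1$. There are simple graphs $G_n$ with $D(G_n)\le(1+o(1))\,n\overline F(u_n)$ such that, for every $p>\alpha$,*

$$
nM_{n,p}\asymp nu_n^p\overline F(u_n)+L_n^p.
$$

*For large $n$, they also satisfy $N(t)\le n\overline F(t)$ for all $t\ge0$.*

### 2.2 A Sharp Lower Bound on the Fit

Let $\varepsilon_\alpha$ be the smallest $\varepsilon>0$ such that

$$
\int_0^r(u+\varepsilon)^{-1/\alpha}\,du\le\int_0^r(u^{-\alpha}+\varepsilon)\,du\qquad\text{for all }r>0.\tag{2}
$$

This number exists. Indeed, (2) is a closed condition that holds at $\varepsilon=1$ and is preserved when $\varepsilon$ increases. Taking $r=\varepsilon$ shows that it fails for small $\varepsilon$.

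**Theorem 2.3.** *As $n\to\infty$, the minimum of $D(G_n)$ over all simple graphs on $n$ vertices is $(\varepsilon_\alpha+o(1))h_n$.*

The best possible Kolmogorov distance is therefore $n^{-\alpha/(1+\alpha)+o(1)}$. This is much larger than the order $n^{-1/2}$ for an i.i.d. sample. The following condition says that a graph sequence fits $F$ as well as possible, up to a constant factor.

**Condition B:** $D(G_n)=O(h_n)$.

### 2.3 Taylor's Law for Higher Moments

**Theorem 2.4.** *Consider sequences of simple graphs satisfying Condition B.*

*(a) For every such sequence, $M_{n,p}\asymp h_n^{p-\alpha}l(h_n)$ when $\alpha<p<1/\alpha$, and*

$$
\frac{\log M_{n,p}}{\log n}\to\frac{p-\alpha}{1+\alpha}\qquad\text{when }\alpha<p\le\frac1\alpha.
$$

*(b) Let $\alpha<q<p$ and $q^*:=\max\{q,1/\alpha\}$. The exact range of $\log M_{n,p}/\log M_{n,q}$ is*

$$
\left[\imath(p,q),\ \imath(p,q)+\frac{(p/q^*-1)_+}{q-\alpha}\right].
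$$

*In particular, Condition B implies the second limit in (1) if and only if $p\le1/\alpha$.*

The growth exponent in (a) differs from the exponent $(p-\alpha)/\alpha$ of Cheng et al. (2025, Lemma 2.7), although the ratios of the exponents agree. Part (a) also gives a rate of convergence. For $\alpha<q<p<1/\alpha$,

$$
\frac{\log M_{n,p}}{\log M_{n,q}}-\imath(p,q)=\frac{(1-\imath(p,q))\log l(h_n)+O(1)}{\log M_{n,q}}.
$$

**Corollary 2.5.** *Under Condition B, the exact range of $\log V_n/\log M_{n,1}$ is*

$$
\left[\frac{2-\alpha}{1-\alpha},\ \frac{\max\{2-\alpha,\,1+\alpha\}}{1-\alpha}\right].
$$

*Thus Taylor's law for the variance holds for all such sequences if and only if $\alpha\le1/2$.*

**Remark 2.6.** The graphs that fill these intervals come from Lemma 2.2. At every level, they have at most as many exceedances as $F$ predicts. The failure of Taylor's law therefore does not require values that are too large for $F$.

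### 2.4 Taylor's Law with a Looser Fit

The next theorem shows that Condition B cannot be relaxed by any power of $n$.

**Theorem 2.7.** *Let $0<\delta\le\alpha/(1+\alpha)$. Over sequences of simple graphs with $D(G_n)/n\le n^{-\delta+o(1)}$, the exact range of $\log V_n/\log M_{n,1}$ is*

$$
\left[\,2+\frac{\delta}{1-2\delta},\ \ \frac{\alpha+\delta(1-2\alpha)_+}{\delta(1-\alpha)}\,\right].
$$

*This interval is a single point if and only if $\delta=\alpha/(1+\alpha)$ and $\alpha\le1/2$.*

By Theorem 2.3, the class is empty for larger $\delta$.

## 3 Taylor's Law for Bipartite and Directed Networks

We represent a bipartite network by an $n\times m$ matrix of zeros and ones, where $m=m_n\asymp n$. A directed network without loops corresponds to $m=n$ and a zero diagonal. The results of this section hold for either class.

Let $d_1,\dots,d_n$ be the row sums, and define $M_{n,p}$ and $V_n$ from them. Let $H$ be a distribution on the positive integers with a regularly varying tail of index $\beta\in(0,1)$. If $N_{\rm col}(t)$ counts the column sums exceeding $t$, put

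$$
D_{\rm row}:=\sup_{t\ge0}|N(t)-n\overline F(t)|,\qquad D_{\rm col}:=\sup_{t\ge0}|N_{\rm col}(t)-m\overline H(t)|.
$$

Let $y_n$ be the least positive integer $y$ with $n\overline F(m\overline H(y))\le y$, and let $x_n:=m\overline H(y_n)$. We have $n\overline F(m)\le y_n\le n$ and $x_n\ge m\overline H(n)$. Minimality gives $y_n-1<n\overline F(x_n)\le y_n$. Hence

$$
x_n,y_n\to\infty,\qquad n\overline F(x_n)\sim y_n,\qquad m\overline H(y_n)\sim x_n.\tag{3}
$$

**Theorem 3.1.** *(a) If $D_{\rm col}=O(x_n)$, then $\liminf D_{\rm row}/y_n>0$.*

*(b) Let $\alpha<q<p$ and $q^*:=\max\{q,1/\beta\}$. Over sequences with $D_{\rm col}=O(x_n)$ and $D_{\rm row}=O(y_n)$, the exact range of $\log M_{n,p}/\log M_{n,q}$ is*

$$
\left[\imath(p,q),\ \imath(p,q)+\frac{1-\alpha}{1-\beta}\cdot\frac{(p/q^*-1)_+}{q-\alpha}\right].\tag{4}
$$

*Over the same sequences, the exact range of $\log V_n/\log M_{n,1}$ is*

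$$
\left[\frac{2-\alpha}{1-\alpha},\ \frac{2-\alpha}{1-\alpha}+\frac{(2\beta-1)_+}{1-\beta}\right].
$$

The exponent in Taylor's law for one side depends on the tail index of that side. Whether the law is forced depends only on the tail index of the other side.

## 4 Taylor's Law for a Random Network

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$, and give $X_i$ stubs to vertex $i$. Start from the empty graph, and let $r_i$ denote the current number of unused stubs at $i$. At each step, join two distinct nonadjacent vertices $i,j$, chosen with probability proportional to $r_ir_j$. Stop when all these weights vanish.

We call the result $G_n$ the *stub-matching graph*. It is obtained by pairing stubs uniformly and redrawing any pair that would create a loop or a repeated edge. Steger and Wormald (1999) used this rule to generate regular graphs.

**Theorem 4.1.** *The stub-matching graph has the following properties.*

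*(a) All but at most $(1+o_p(1))h_n$ vertices have $d_i=X_i$, and $D(G_n)\le(1+o_p(1))h_n$.*

*(b) For every integer sequence $k=k_n\to\infty$ with $k/h_n\to0$,*

$$
\frac{d_{(k)}}{n\overline F(k)}\stackrel{\mathbb P}{\to}c_\alpha:=\frac{\Gamma(1-\alpha^2)}{\Gamma(1-\alpha)^{\alpha}}.
$$

*(c) For every $p>\alpha$,*

$$
\frac{\log M_{n,p}}{\log n}\stackrel{\mathbb P}{\to}\max\left\{\frac{p-\alpha}{1+\alpha},\,p-1\right\},
\qquad
\frac{\log V_n}{\log M_{n,1}}\stackrel{\mathbb P}{\to}\frac{\max\{2-\alpha,\,1+\alpha\}}{1-\alpha}.
$$

By (b), the $k$th largest degree decays like $k^{-\alpha}$, up to a slowly varying factor. This is the behavior of a sample with tail index $1/\alpha$. The estimator of Hill (1975),

$$
\hat\alpha_{n,k}:=\Big(\frac1k\sum_{i\le k}\log\frac{d_{(i)}}{d_{(k+1)}}\Big)^{-1},
$$

detects both indices.

**Corollary 4.2.** *For the stub-matching graph, let $k=k_n\to\infty$ with $k/n\to0$. Then $\hat\alpha_{n,k}\stackrel{\mathbb P}{\to}1/\alpha$ if $k/h_n\to0$, and $\hat\alpha_{n,k}\stackrel{\mathbb P}{\to}\alpha$ if $k/h_n\to\infty$.*

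**Example 4.1.** Let $\overline F(j)=(j+1)^{-2/3}$ for $j=0,1,\dots$. All but $O_p(n^{3/5})$ degrees equal the corresponding i.i.d. variables. The Taylor exponent is $4$ for those variables and $5$ for the degrees. The tail index obtained from the degrees by inverting (1) converges to $3/4$. The Hill estimator with $k=\lceil n^\theta\rceil$ converges to $3/2$ for $0<\theta<3/5$, and to $2/3$ for $3/5<\theta<1$.

## 5 Discussion

For simple graphs, the theory of Cheng et al. (2025) extends to degrees when the fit is optimal in order and the moments have order at most $1/\alpha$. Theorem 2.4 shows that the restriction on the order is sharp. Theorem 2.7 shows, for the variance, that the exponent in the restriction on the fit is sharp. For $\alpha>1/2$, the tail index implied by Taylor's law is inconsistent even in the stub-matching graph.

The results also give a mechanism for a far tail that is lighter than the body of the data: a hub needs distinct neighbors, and most vertices can be adjacent to only a few hubs. Cheng et al. (2025, Section 6.4) report body indices $0.661$ and $0.539$ for the Wikipedia and Epinions data, with far-tail indices $2.231$ and $2.584$. We do not claim that this mechanism accounts for those estimates. Those networks are directed or bipartite, so a test would need the degrees on the other side.

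Two questions remain. One is the limit of $V_n/M_{n,1}^{(2-\alpha)/(1-\alpha)}$ in the stub-matching graph when $\alpha<1/2$ and $l$ tends to a positive constant. The other is the exact range for bipartite networks whose sides have very different sizes.

## A Proofs for Section 2

We use $\overline F(t)=t^{-\alpha+o(1)}$ and Karamata's theorem (Bingham et al., 1989, Section 1.5). The latter states that if $f>0$ is locally integrable and regularly varying with index $\rho$, then

$$
\int_0^tf\sim\frac{tf(t)}{1+\rho}\quad(\rho>-1),\qquad \int_t^\infty f\sim\frac{tf(t)}{|1+\rho|}\quad(\rho<-1).
$$

The same holds for sums. We often omit the subscript $n$, and we write

$$
S_p:=\sum_id_i^p,\qquad e_n(p):=\frac{\log M_{n,p}}{\log n}.
$$

The letters $c,C$ denote positive constants independent of $n$. Asymptotic inequalities are understood for large $n$.

### A.1 Proofs for Section 2.1

*Proof of Lemma 2.1.* Any $k$ rows of the adjacency matrix contain at most $\min\{d_j,k\}$ ones in column $j$. Therefore

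$$
\sum_{i\le k}d_{(i)}\le\sum_j\min\{d_j,k\}=\int_0^kN\le n\int_0^k\overline F+kD(G_n).
$$

By Karamata's theorem, $\int_0^k\overline F\le C_0k\overline F(k)$ for all integers $k\ge1$. ∎

For the matrices of Section 3, the same argument gives

$$
d_{(k)}\le Cm\overline H(k)+D_{\rm col},\qquad 1\le k\le n.\tag{A.1}
$$

*Proof of Lemma 2.2.* Let $a_1\ge\dots\ge a_n\ge1$ be the integers with $\#\{i:a_i>t\}=\lfloor n\overline F(t)\rfloor$ for all $t\ge0$. Give vertex $1$ the target degree $L$, and each vertex $i\ge2$ the target $\min\{a_i,u\}$. Join vertex $1$ to $2,\dots,L+1$. Then add edges for as long as this is possible without exceeding any target.

The vertices that finish below target are pairwise adjacent and have degree less than $u$. There are thus at most $u$ of them. It follows that

$$
|N(t)-n\overline F(t)|\le u+2\quad(t<u),\qquad N(t)\le1\quad(t\ge u).
$$

Since $u\le h\sim n\overline F(h)\le n\overline F(u)$, the bound on $D(G_n)$ follows.

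Next, $d_1=L$ and

$$
S_p-L^p\le\int_0^upt^{p-1}n\overline F(t)\,dt\le Cnu^p\overline F(u).
$$

The matching lower bound holds because $N(3^{-1/\alpha}u)\ge(2-o(1))n\overline F(u)$. Finally, $n\overline F(n)\to\infty$ gives $a_1\ge L$ for large $n$. Hence $d_i\le a_i$ for all $i$, and $N\le n\overline F$. ∎

### A.2 Proof of Theorem 2.3

*Lower bound.* Fix $\varepsilon>0$ and suppose that $D(G_n)\le\varepsilon h$ along a subsequence. Let $u>0$ and $0<t<(u+\varepsilon)^{-1/\alpha}$. Then

$$
N(th)\ge(t^{-\alpha}-\varepsilon+o(1))h\ge\lceil uh\rceil.
$$

Hence $\liminf d_{(\lceil uh\rceil)}/h\ge(u+\varepsilon)^{-1/\alpha}$. By Fatou's lemma, Lemma 2.1 and Karamata's theorem, for every $r>0$,

$$
\int_0^r(u+\varepsilon)^{-1/\alpha}du\le\liminf\frac1{h^2}\sum_{i\le\lceil rh\rceil}d_{(i)}\le\lim\frac1{h^2}\int_0^{\lceil rh\rceil}(n\overline F+\varepsilon h)=\int_0^r(u^{-\alpha}+\varepsilon)\,du.
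$$

Thus $\varepsilon\ge\varepsilon_\alpha$.

*Upper bound.* We use the following form of the Erdős–Gallai theorem; see Sierksma and Hoogeveen (1991). Integers $a_1\ge\dots\ge a_n\ge0$ with even sum are the degrees of a simple graph if and only if

$$
\sum_{i\le k}(a_i+1)\le\sum_j\min\{a_j,k\}\qquad\text{whenever }a_k\ge k.\tag{A.2}
$$

Fix $\varepsilon>\varepsilon_\alpha$. For integers $t\ge0$, set

$$
\nu(t):=\begin{cases}\min\{n,\lfloor n\overline F(t)+\varepsilon h\rfloor\},&t<h,\\ \max\{0,\lceil n\overline F(t)-\varepsilon h\rceil\},&t\ge h.\end{cases}
$$

For large $n$, this function is nonincreasing, eventually zero, and satisfies $\nu(0)=n$ and $\nu(h-1)\ge h\ge\nu(h)$. Define $a_1\ge\dots\ge a_n\ge1$ by $\#\{i:a_i>t\}=\nu(t)$. If the sum is odd, decrease $a_n$ by one. Then $a_k\ge k$ exactly when $k\le h$, and the right side of (A.2) is at least $\sum_{t<k}\nu(t)-1$.

Let $g(u):=\max\{1,(u+\varepsilon)^{-1/\alpha}\}$. Regular variation gives

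$$
\frac{a_i}h\le g\Big(\frac ih\Big)+o(1),\qquad \frac1{h^2}\sum_{t<k}\nu(t)\ge\int_0^{k/h}(u^{-\alpha}+\varepsilon)\,du-o(1).
$$

Both bounds are uniform in $i,k\le h$, because the functions involved are monotone and the limits are continuous on $[0,1]$. Moreover,

$$
\int_0^rg\le\int_0^r(u^{-\alpha}+\varepsilon_\alpha)\,du\qquad(0<r\le1).
$$

For $r\le1-\varepsilon$ this follows from (2), and on the rest of $(0,1]$ we have $g(u)=1\le u^{-\alpha}$.

Choose $r_0\in(0,1)$ with $r_0^{-\alpha}>g(0)$. For $r_0h\le k\le h$, inequality (A.2) holds with a margin of at least $((\varepsilon-\varepsilon_\alpha)r_0-o(1))h^2$. For $k<r_0h$, it holds because $\nu(t)\ge a_1+2$ for all $t<k$. So there is a simple graph with degrees $a_i$, and it has $D(G_n)\le\varepsilon h+1$. ∎

### A.3 Proofs of Theorem 2.4 and Corollary 2.5

We state the main estimates for matrices, so that they also serve for Section 3. Simple graphs correspond to $m=n$, $H=F$ and $x=y=h$. Taking logarithms in (3) gives

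$$
\frac{\log x}{\log n}\to\xi:=\frac{1-\beta}{1-\alpha\beta},\qquad \frac{\log y}{\log n}\to1-\alpha\xi=\frac{1-\alpha}{1-\alpha\beta}.\tag{A.3}
$$

**Lemma A.1.** *Suppose that $x$ and the integer $y$ satisfy (3), and that $D_{\rm row}=O(y)$ and $D_{\rm col}=O(x)$.*

*(a) For every $p>\alpha$, $S_p\ge cyx^p$.*

*(b) If $\alpha<p<1/\beta$, then $S_p\le Cyx^p$. If $p\ge1/\beta$, then $S_p\le n^{p+o(1)}$.*

*(c) If $\alpha<p\le1/\beta$, then $e_n(p)\to(p-\alpha)\xi$. Also $V_n\sim M_{n,2}$.*

*(d) If $\alpha<q<p$, every limit point of $e_n(p)/e_n(q)$ lies in the interval (4).*

*Proof.* (a) Suppose that $D_{\rm row}\le By$, and put $\eta:=(B+2)^{-1/\alpha}$. Then $N(\eta x)\ge(2-o(1))y$, which gives the bound.

(b) For $k\le y$ we have $m\overline H(k)\ge m\overline H(y)\sim x$. Hence (A.1) gives $d_{(k)}\le Cm\overline H(k)$. In particular $d_{(y)}\le Cx$, so

$$
\sum_{k>y}d_{(k)}^p\le\int_0^{Cx}pt^{p-1}\big(n\overline F(t)+By\big)\,dt=O(yx^p).
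$$

Consequently $S_p\le C\sum_{k\le y}(m\overline H(k))^p$. If $p\beta<1$, this sum is $O(yx^p)$ by Karamata's theorem. If $p\beta\ge1$, it is at most $n^{p+o(1)}$.

(c) The limit follows from (a), (b) and (A.3). At $p=1/\beta$ we use the identity $1+(1/\beta-\alpha)\xi=1/\beta$. Since $\alpha<1<1/\beta$, parts (a) and (b) also give $M_{n,1}^2/M_{n,2}=O(y/n)\to0$.

(d) By (a), $\liminf e_n(q)\ge(q-\alpha)\xi>0$. The function $e_n$ is convex by Hölder's inequality. For $\alpha<s<\min\{q,1\}$, therefore,

$$
\frac{e_n(p)}{e_n(q)}\ge\frac{p-s}{q-s}-\frac{p-q}{q-s}\cdot\frac{e_n(s)}{e_n(q)}.
$$

Letting $n\to\infty$ and then $s\downarrow\alpha$, we obtain the lower endpoint from (c).

If $p\le q^*$, then $p\le1/\beta$, and (c) gives the upper endpoint. If $p>q^*$, we use $S_p\le S_{q^*}^{p/q^*}$ to obtain

$$
\frac{e_n(p)}{e_n(q)}\le\frac{(p/q^*)(1+e_n(q^*))-1}{e_n(q)}.
$$

When $q\le1/\beta$, the right side converges by (c). When $q>1/\beta$, it equals $p/q+(p/q-1)/e_n(q)$, which decreases in $e_n(q)$. In both cases its upper limit is at most

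$$
\frac{(p/q^*)(1+(q^*-\alpha)\xi)-1}{(q-\alpha)\xi}=\imath(p,q)+\frac{1-\alpha\xi}{\xi}\cdot\frac{p/q^*-1}{q-\alpha}.
$$

By (A.3), this is the upper endpoint of (4). ∎

**Lemma A.2.** *Let $\alpha<q<p$. Suppose that for each $\lambda\in[0,1]$ there is a sequence as in Lemma A.1 with $S_s\asymp yx^s+n^{\lambda s}$ for $s=p,q$. Then every point of (4) is the limit of $e_n(p)/e_n(q)$ for one of these sequences.*

*Proof.* Let $\lambda^*:=\xi+(1-\alpha\xi)/q^*$. Since $q^*\ge1/\beta$, we have $\lambda^*\le1$. Since $q^*\ge q$, we have $q\lambda^*-1\le(q-\alpha)\xi$. Hence, for $0\le\lambda\le\lambda^*$,

$$
\frac{e_n(p)}{e_n(q)}\to\frac{\max\{(p-\alpha)\xi,\ p\lambda-1\}}{(q-\alpha)\xi}.
$$

This limit is continuous in $\lambda$. Its values at $0$ and $\lambda^*$ are the endpoints of (4). ∎

*Proof of Theorem 2.4 and Corollary 2.5.* Apply Lemma A.1 to the adjacency matrix, with $\beta=\alpha$, $x=y=h$ and $\xi=1/(1+\alpha)$. This proves part (a) and confines the limit points in part (b). Lemma 2.2, with $u=h$ and $L=\min\{n-1,\lfloor n^\lambda\rfloor\}$, supplies the graphs required by Lemma A.2. The corollary is the case $(p,q)=(2,1)$, because $V_n\sim M_{n,2}$. ∎

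### A.4 Proof of Theorem 2.7

Put $w:=\max\{D(G_n),n^{1-\delta},h\}=n^{1-\delta+o(1)}$. Let $u$ be the largest integer with $n\overline F(u)\ge2w$. Then

$$
n\overline F(u)\sim2w,\qquad u=n^{\delta/\alpha+o(1)},\qquad w\le N(u)\le4w.
$$

Let $S'$ be the sum of the degrees exceeding $u$. We have $S'\ge uw$, while the other degrees sum to at most $\int_0^uN\le Cuw$. Thus $S_1\asymp S'$. Since $N(u)\ge h$, we have $n\overline F(N(u))\le h\le w$. Lemma 2.1 with $k=N(u)$ therefore gives $S'\le Cw^2$. With $\mu:=\delta(1-\alpha)/\alpha$, we obtain

$$
\mu-o(1)\le e_n(1)\le1-2\delta+o(1).\tag{A.4}
$$

*Lower endpoint.* The Cauchy–Schwarz inequality gives $S_2\ge S'^2/(4w)\ge cS_1^2/w$. Hence $V_n\sim M_{n,2}$ and $e_n(2)\ge2e_n(1)+\delta-o(1)$. Divide by $e_n(1)$ and use the upper bound in (A.4).

*Upper endpoint.* Lemma 2.1 gives $d_{(k)}\le Cn\overline F(k)$ for $k\le u$, and $d_{(k)}\le Cw$ for $k>u$. Therefore

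$$
S_2\le C\sum_{k\le u}(n\overline F(k))^2+CwS_1.
$$

If $\alpha<1/2$, the sum is $O(uw^2)=O(wS_1)$. Otherwise it is at most $n^{2+o(1)}$. Thus $e_n(2)\le\max\{1,e_n(1)+1-\delta\}+o(1)$. By the lower bound in (A.4),

$$
\limsup\frac{e_n(2)}{e_n(1)}\le\frac{\max\{1,\mu+1-\delta\}}{\mu}=\frac{\alpha+\delta(1-2\alpha)_+}{\delta(1-\alpha)}.
$$

*Attainment.* Let $0\le\lambda\le1$ and $0\le s\le t\le1-\delta$. Take the graph of Lemma 2.2 with

$$
u_n=\min\{h,\lfloor n^{\delta/\alpha}\rfloor\},\qquad L_n=\min\{n-1,\lfloor n^\lambda\rfloor\}.
$$

Form its union with a complete bipartite graph on two disjoint vertex sets of sizes $\lfloor n^s\rfloor$ and $\lfloor n^t\rfloor$. At most $2n^{1-\delta}$ degrees change, so $D(G_n)\le n^{1-\delta+o(1)}$. Each degree in the union lies between the maximum and the sum of the degrees in the two graphs. Hence, for $p=1,2$,

$$
1+e_n(p)\to\max\{1-\delta+p\delta/\alpha,\ p\lambda,\ s+pt\}.
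$$

The limit of $e_n(2)/e_n(1)$ is continuous on the connected set of parameters $(\lambda,s,t)$. Since $\delta/\alpha\le1-\delta$, it equals the lower endpoint at $(0,1-\delta,1-\delta)$ and the upper endpoint at $(1,\delta/\alpha,1-\delta)$. Every intermediate value is therefore attained.

Finally, the lower endpoint strictly increases in $\delta$ and the upper endpoint strictly decreases. At $\delta=\alpha/(1+\alpha)$ they are the endpoints in Corollary 2.5. This proves the last assertion. ∎

## B Proof for Section 3

*Proof of Theorem 3.1.* (a) Let $D_{\rm col}\le Bx$, and suppose that $D_{\rm row}\le\varepsilon y$ along a subsequence. Then $N((3\varepsilon)^{-1/\alpha}x)\ge\lceil\varepsilon y\rceil$ for large $n$ in that subsequence. Applying (A.1) with $k=\lceil\varepsilon y\rceil$ and dividing by $x$ gives

$$
(3\varepsilon)^{-1/\alpha}\le C\varepsilon^{-\beta}+B.
$$

Since $1/\alpha>\beta$, this fails for small $\varepsilon$.

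(b) By Lemmas A.1 and A.2, it suffices to construct, for any integers $0\le L\le m-1$, admissible matrices with zero diagonal and $S_p\asymp yx^p+L^p$ for all $p>\alpha$.

Define positive integers $a_i$ and $b_j$ by $\#\{i:a_i>t\}=\lfloor n\overline F(t)\rfloor$ and $\#\{j:b_j>t\}=\lfloor m\overline H(t)\rfloor$. Give row $1$ the target $L$, and each row $i\ge2$ the target $\min\{a_i,\lfloor x\rfloor\}$. Since $xy/n\sim x\overline F(x)\to\infty$, these targets sum to $(1+o(1))xy/(1-\alpha)$. For each fixed $c>0$,

$$
\sum_j\min\{b_j,\lfloor cy\rfloor\}\sim\frac{c^{1-\beta}xy}{1-\beta}.
$$

We can therefore choose an integer $v\asymp y$, and integer column targets between $\min\{b_j,v\}$ and $\min\{b_j,v+1\}$, with the same total as the row targets.

Put ones in columns $2,\dots,L+1$ of row $1$. Then add off-diagonal ones for as long as the targets permit. Because the totals agree, either all targets are met, or some row and some column both fall short. In the latter case, each short row has a one in each short column, except possibly on the diagonal. So at most $x$ columns and at most $v+1$ rows fall short. It follows that

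$$
D_{\rm row}\le\max\{v+3,\ n\overline F(\lfloor x\rfloor)\}=O(y),\qquad D_{\rm col}\le\max\{x+1,\ m\overline H(v)\}=O(x).
$$

Finally, $d_1=L$ and $S_p-L^p\le\int_0^xpt^{p-1}n\overline F(t)\,dt\le Cyx^p$. Lemma A.1(a) gives the remaining lower bound. ∎

## C Proofs for Section 4

We repeatedly use the following law of large numbers. Let $t=t_n\to\infty$ with $n\overline F(t)\to\infty$. Let $f$ be continuous almost everywhere, with $|f(u)|\le C\min\{u,1\}$. Then

$$
\frac1{n\overline F(t)}\sum_{i=1}^nf(X_i/t)\stackrel{\mathbb P}{\to}\int_0^\infty f(u)\,\alpha u^{-\alpha-1}\,du.\tag{C.1}
$$

To see this, split the mean at $X_i/t=a$. The part above $a$ converges by regular variation. By Karamata's theorem, the part below $a$ is $O(a^{1-\alpha})$ in the limit. The variance is $O(1/(n\overline F(t)))$.

### C.1 Proof of Theorem 4.1(a)

Let $s$ be the number of vertices with $d_i<X_i$. These vertices are pairwise adjacent, so each has $X_i\ge s$. Hence $s\le\max\{h,\#\{i:X_i>h\}\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives

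$$
\sup_t\big|\#\{i:X_i>t\}-n\overline F(t)\big|=O_p(\sqrt n)=o_p(h).
$$

Therefore $s\le(1+o_p(1))h$ and $D(G_n)\le s+o_p(h)$. ∎

### C.2 Proof of Theorem 4.1(b)

We use the standard representation of weighted sampling by exponential clocks. The factor $\Gamma(1-\alpha)$ arises as in the occupancy problem of Karlin (1967).

*Step 1: Clocks.* Attach an independent standard exponential variable $E_{ij}$ to each unordered pair, independently of $X=(X_1,\dots,X_n)$. Join $i$ and $j$ when $\int_0^tr_i(s)r_j(s)\,ds$ reaches $E_{ij}$. By lack of memory, the successive graphs have the law of the stub-matching process.

Put $T_j:=\int_0^\infty r_j(s)\,ds$. If $T_j<\infty$, then $d_j=X_j$. Since $X_i-d_i\le r_i(s)\le X_i$, almost surely

$$
i,j\text{ adjacent}\ \Rightarrow\ E_{ij}\le X_iT_j,\qquad\quad E_{ij}\le(X_i-d_i)T_j\ \Rightarrow\ i,j\text{ adjacent},\tag{C.2}
$$

with the convention $0\cdot\infty=0$.

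*Step 2: Most hubs use few of their stubs.* Put $w:=n\overline F(k)$, and choose $z$ with $n\overline F(z)\sim k$. Since $k=o(h)$, we have $w/h\to\infty$ and $z/h\to\infty$. The function $t\overline F(t)$ is regularly varying with positive index, so $kw=o(h^2)$ and $h^2=o(zk)$. Thus

$$
h=o(w),\qquad w=o(z).
$$

Fix $\eta,\varepsilon\in(0,1)$, and let $I:=\{i:X_i>\sqrt{wz}\}$. Call $i\in I$ *depleted* if $d_i>\eta X_i$. A depleted vertex has degree greater than $\eta\sqrt{wz}$, and $\sqrt{wz}/w\to\infty$. On the other hand, Lemma 2.1 and part (a) give $d_{(\lceil\gamma k\rceil)}=O_p(w)$ for every fixed $\gamma>0$. Hence there are only $o_p(k)$ depleted vertices.

*Step 3: The value of $T_j$.* Define

$$
J:=\{j:\varepsilon k<X_j\le k/\varepsilon\},\qquad \theta_j:=\Big(\frac{X_j}{k\,\Gamma(1-\alpha)}\Big)^{1/\alpha}.
$$

By (C.1), $|J|=O_p(w)$. Let $Z_j(\theta)$ count the vertices $i\ne j$ with $E_{ij}\le\theta X_i/z$, and let $Z'_j(\theta)$ count those among them that lie in $I$. Given $X$, both counts are sums of independent Bernoulli variables.

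By (C.1) with $t=z$,

$$
\frac1k\sum_i\big(1-e^{-\theta X_i/z}\big)\stackrel{\mathbb P}{\to}\Gamma(1-\alpha)\theta^\alpha,\qquad \frac1k\sum_{i\notin I}\frac{X_i}z\stackrel{\mathbb P}{\to}0.
$$

The first limit is locally uniform in $\theta$ by monotonicity. The second follows by taking $f(u)=u\mathbf 1(u\le a)$ and letting $a\downarrow0$. Thus both counts have conditional mean $k\Gamma(1-\alpha)\theta^\alpha+o_p(k)$, uniformly in $j$ and in bounded $\theta$. Their conditional variances are at most their means.

Call $j\in J$ *regular* if

$$
Z_j((1-\eta)\theta_j)<X_j\qquad\text{and}\qquad Z_j'((1+\eta)\theta_j)>(1+\eta)^{\alpha/2}X_j.
$$

The two conditional means are $(1-\eta)^\alpha X_j+o_p(k)$ and $(1+\eta)^\alpha X_j+o_p(k)$. By Chebyshev's inequality, the conditional probability that $j$ is not regular is $o_p(1)$, uniformly in $j\in J$. By Markov's inequality, all but $o_p(w)$ members of $J$ are regular.

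We claim that, with probability tending to one, every regular $j$ satisfies

$$
(1-\eta)\theta_j<zT_j<\frac{1+\eta}{1-\eta}\,\theta_j.\tag{C.3}
$$

If the first inequality fails, then $T_j<\infty$. By (C.2), $X_j=d_j\le Z_j((1-\eta)\theta_j)$, which contradicts regularity.

If the second inequality fails, then by (C.2) every undepleted vertex counted by $Z'_j((1+\eta)\theta_j)$ is adjacent to $j$. Since $d_j\le X_j$, there must be at least $((1+\eta)^{\alpha/2}-1)\varepsilon k$ depleted vertices. This last event does not depend on $j$, and its probability tends to zero by Step 2. The claim follows.

*Step 4: Neighbors in $J$.* For fixed $a>0$, let

$$
W_i(a):=\#\{j\in J\setminus\{i\}:E_{ij}\le a\theta_jX_i/z\}.
$$

Given $X$, this is a sum of at most $|J|$ independent Bernoulli variables. Since $w/\log n\to\infty$, Hoeffding's inequality and a union bound show that all the $W_i(a)$ are simultaneously within $o_p(w)$ of their conditional means. By (C.1) with $t=k$,

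$$
\frac1w\sum_{j\in J}(1-e^{-v\theta_j})\stackrel{\mathbb P}{\to}\phi_\varepsilon(v):=\int_\varepsilon^{1/\varepsilon}\Big(1-e^{-v(u/\Gamma(1-\alpha))^{1/\alpha}}\Big)\alpha u^{-\alpha-1}\,du.
$$

The convergence is uniform in $v\in[0,\infty]$, by monotonicity and continuity of the limit. Hence $\max_i|W_i(a)/w-\phi_\varepsilon(aX_i/z)|=o_p(1)$.

Let $d_i^J$ be the number of neighbors of $i$ in $J$. Combining the last estimate with (C.2) and (C.3), we obtain, with errors uniform in $i$,

$$
\frac{d_i^J}w\le\phi_\varepsilon\Big(\frac{1+\eta}{1-\eta}\cdot\frac{X_i}z\Big)+o_p(1)\qquad\text{for all }i,\tag{C.4}
$$

$$
\frac{d_i^J}w\ge\phi_\varepsilon\Big((1-\eta)^2\frac{X_i}z\Big)-o_p(1)\qquad\text{for all undepleted }i\in I.\tag{C.5}
$$

*Step 5: The $k$th largest degree.* By (C.1), there are $((1-\eta)^{-\alpha}+o_p(1))k$ vertices with $X_i>(1-\eta)z$. They lie in $I$ for large $n$. With probability tending to one, at least $k$ of them are undepleted. By (C.5),

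$$
d_{(k)}/w\ge\phi_\varepsilon((1-\eta)^3)-o_p(1).\tag{C.6}
$$

For the upper bound, put $\varepsilon':=\varepsilon^{(1-\alpha)/2}$. Three further estimates follow from (C.1).

1. There are $((1+\eta)^{-\alpha}+o_p(1))k$ vertices with $X_i>(1+\eta)z$.
2. There are $(\varepsilon^\alpha+o_p(1))w$ vertices with $X_j>k/\varepsilon$.
3. The vertices with $X_j\le\varepsilon k$ have total degree at most $(\frac\alpha{1-\alpha}\varepsilon^{1-\alpha}+o_p(1))kw$. Hence at most $(\frac\alpha{1-\alpha}\varepsilon'+o_p(1))k$ vertices have more than $\varepsilon'w$ neighbors among them.

Given $\eta$, take $\varepsilon$ so small that $(1+\eta)^{-\alpha}+\frac\alpha{1-\alpha}\varepsilon'<1$. With probability tending to one, the exceptional vertices in items 1 and 3 then number fewer than $k$. Applying (C.4) and item 2 to all other vertices gives

$$
\frac{d_{(k)}}w\le\phi_\varepsilon\Big(\frac{(1+\eta)^2}{1-\eta}\Big)+\varepsilon^\alpha+\varepsilon'+o_p(1).\tag{C.7}
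$$

The substitution $u=\Gamma(1-\alpha)\theta^\alpha$ yields

$$
\lim_{\varepsilon\downarrow0}\phi_\varepsilon(v)=\Gamma(1-\alpha)^{-\alpha}\int_0^\infty(1-e^{-v\theta})\,\alpha^2\theta^{-\alpha^2-1}\,d\theta=c_\alpha v^{\alpha^2}.
$$

Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ in (C.6) and (C.7) completes the proof. ∎

### C.3 Proofs of Theorem 4.1(c) and Corollary 4.2

*Proof of Theorem 4.1(c).* By (a), $\mathbb P(D(G_n)\le2h)\to1$. The estimates in Lemma A.1 are uniform over graphs satisfying this bound. They give the first limit for $p\le1/\alpha$, and $e_n(p)\le p-1+o_p(1)$ for $p>1/\alpha$.

Part (b) with $k=\lceil\log n\rceil$ gives $\log d_{(1)}/\log n\stackrel{\mathbb P}{\to}1$. Since $S_p\ge d_{(1)}^p$, we obtain $e_n(p)\ge p-1-o_p(1)$. The first limit follows because $p-1>(p-\alpha)/(1+\alpha)$ exactly when $p>1/\alpha$. The second follows from $V_n/M_{n,2}\stackrel{\mathbb P}{\to}1$. ∎

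*Proof of Corollary 4.2.* Put $\rho:=\alpha$ if $k/h\to0$, and $\rho:=1/\alpha$ if $k/h\to\infty$. We first show that, for each $u\in(0,1]$,

$$
d_{(\lceil uk\rceil)}/d_{(k+1)}\stackrel{\mathbb P}{\to}u^{-\rho}.\tag{C.8}
$$

In the first case, this follows from Theorem 4.1(b). In the second, choose $z$ with $n\overline F(z)\sim k$. By (C.1), the decreasing order statistics satisfy $X_{(\lceil uk\rceil)}/z\stackrel{\mathbb P}{\to}u^{-1/\alpha}$ for every $u>0$. Also $X_{(i+s)}\le d_{(i)}\le X_{(i)}$, where $s=o_p(k)$ is as in Section C.1. This gives (C.8) and $d_{(k+1)}/z\stackrel{\mathbb P}{\to}1$.

By (C.8) and monotonicity, for fixed $\gamma\in(0,1)$,

$$
\frac1k\sum_{\gamma k<i\le k}\log\frac{d_{(i)}}{d_{(k+1)}}\stackrel{\mathbb P}{\to}\rho\int_\gamma^1\log\frac1u\,du.
$$

It remains to bound the nonnegative contribution of the terms with $i\le\gamma k$. In the first case, $\log t\le t$ and Lemma 2.1 bound it by $C_0\gamma^{1-\alpha}/c_\alpha+o_p(1)$. In the second case, it is at most

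$$
\gamma\log\frac1\gamma+\frac1k\sum_i\Big(\log\frac{\gamma X_i}z\Big)_++o_p(1).
$$

By Karamata's theorem, the mean of the middle term tends to $\gamma^\alpha/\alpha$. Letting $\gamma\downarrow0$ proves that $1/\hat\alpha_{n,k}\stackrel{\mathbb P}{\to}\rho$ in both cases. ∎
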